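\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Topological optimization with a prescribed number of holes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study planar Dirichlet shape optimization problems with a nonnegative load and a convex cost observed in a fixed subdomain. The best cost achievable with $N$ holes exceeds the infimum over all topologies by $O(N^{-3})$. The infimum is given by a convex problem for a measure on the boundary of the observation region. Unless this measure has full support, we find the exact limit of $N^3$ times the excess and characterize the existence of optimal domains. When the limit is positive, we also find the asymptotic distribution of the optimal holes. Nothing is assumed about the shape, size or position of the holes, or about the regularity of the relaxed solution. Three examples are discussed.

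\textbf{Keywords: optimal design; topological variations; relaxation; balayage; sharp asymptotics}
\end{abstract}

\section{Introduction}

In topological optimization, the number of holes is one of the unknowns of the design. For Dirichlet problems in the plane, two classical facts frame the subject. If the number of holes is bounded in advance, an optimal domain exists, by the theorem of \v{S}ver\'ak \cite{Sv}. If it is free, minimizing sequences may develop finer and finer perforations and converge to a solution that is not a domain, \cite{CM}, \cite{BD}. Neither fact says how much is gained by allowing more holes, or where they should be placed.

This article answers both questions for the problem $(\mathcal P)$ considered by Murea and Tiba \cite{MT}:
\begin{gather}
\inf_{E\subset\Omega\subset D} J(y_\Omega),\qquad J(y)=\int_E j(x,y(x))\,dx, \label{1.1}\\
-\Delta y_\Omega=f \ \hbox{ in }\Omega,\qquad y_\Omega\in H_0^1(\Omega). \label{1.2}
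\end{gather}
Here $D\subset\mathbb R^2$ is a bounded simply connected domain, $E\subset\subset D$ is a Jordan domain with $C^\infty$ boundary $\Gamma$, and every open set $\Omega$ between $E$ and $D$ is admissible. We assume throughout that
\begin{gather}
f\in L^p(D),\quad p>2,\quad f\ge0,\quad f\not\equiv0, \label{1.3}\\
j\in C(\overline E\times\mathbb R),\quad \partial_2j\in C^1(\overline E\times\mathbb R),\quad \partial_2^2j>0, \label{1.4}
\end{gather}
where $\partial_2$ is the derivative in $y$. This covers $j=(y-y_d)^2$ with $y_d\in C^1(\overline E)$, and in particular all the examples in \cite{MT}. That paper gives a descent method with simultaneous boundary and topological variations. It leaves existence aside and notes that the computed domains may be only locally optimal.

A hole of $\Omega$ is a bounded component of $\mathbb R^2\setminus\Omega$. Let $m_N$ be the infimum in (\ref{1.1}) over the sets with at most $N$ holes, and $m_\infty$ the unrestricted infimum. For the tracking cost, our main result (Theorem \ref{thm:3.1}) reads
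$$
\lim_{N\to\infty}N^3(m_N-m_\infty)=\frac{\zeta(3)}{32\pi^3}
\Big(\int_{\Gamma\cap\{y^*>0\}}\sqrt{\sigma^*}\,d\mathcal H^1\Big)^4 .
$$
The state $y^*$ is generated by the solution $\nu^*$ of a convex problem for measures on $\Gamma$, and $\sigma^*$ is the density of the absolutely continuous part of $\nu^*$. The upper estimate always holds. Equality holds whenever $\supp\nu^*\ne\Gamma$, and this condition cannot be dropped. If the limit is positive, the optimal holes concentrate on $\Gamma\cap\{y^*>0\}$ with density proportional to $\sqrt{\sigma^*}$.

The relaxation of Dirichlet shape problems is due to Buttazzo and Dal Maso \cite{BD}, and the convexity of the set of relaxed states for $f\ge0$ to Chipot and Dal Maso \cite{CD}. These results are qualitative. The closest asymptotic results known to us concern monotone costs under a metric constraint on the Dirichlet region: balls of given radius in \cite{BSV} and \cite{BBV}, connected sets of given length in \cite{TZ}. Prescribed rows of small holes along a curve are studied in \cite{CM}, \cite{HH}. Here the only constraint is topological, and we know of no earlier result giving even the order of $m_N-m_\infty$.

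Several ideas are borrowed from other fields. The construction of the domains is an analogue of the canonical representations in the moment problem \cite{KN}. Their holes are counted by the method of Deift, Kriecherbauer and McLaughlin \cite{DKM}. The lower estimate combines a linear programming bound of the type used by Cohn and Kumar \cite{CK} with the blow-up technique of \cite{FM}. The final optimization of the density is as in Zador's quantization theorem \cite{GL}.

Section 2 collects the potential theory that we need. The relaxed problem and the main theorem are presented in Section 3. The upper and lower estimates are proved in Sections 4 and 5. The last section contains examples in the geometry of \cite{MT}.

The sign of $f$ and the dimension two are essential for the method. Loads that change sign are not treated.

\section{Preliminaries}

We use standard facts of potential theory, \cite{La}, \cite{HP}, and ``q.e.'' means up to a set of zero capacity. Let $G$ be the Green function of $D$ and $G\mu$ the potential of $\mu$. The function $y_D=Gf$ is positive, bounded and in $C^1(D)$. The states $y_\Omega$, extended by zero, are nonnegative, uniformly bounded in $H_0^1(D)$ and null q.e. outside $\Omega$. Moreover, $\nu_\Omega=f+\Delta y_\Omega$ is a positive measure carried by $D\setminus\Omega$, and $y_\Omega=y_D-G\nu_\Omega$. We set
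\begin{equation}\label{2.1}
\mathcal M=\{\nu\ge0 \hbox{ measure on }\Gamma;\ G\nu\le y_D\hbox{ in }D\},\qquad y^\nu=y_D-G\nu .
\end{equation}
For $x\in D\setminus\overline E$, let $\omega_x$ be the restriction to $\Gamma$ of the harmonic measure of $D\setminus\overline E$. For $x\in\Gamma$, let $\omega_x=\delta_x$. The balayage of $\nu_\Omega$ is $\widehat\nu_\Omega=\int\omega_x\,d\nu_\Omega(x)$.

\begin{proposition}\label{prop:2.1}
The set $\mathcal M$ is convex and weak* compact, its elements have finite energy, and $\nu\mapsto y^\nu|_E$ is injective and continuous into $L^2(E)$. For any admissible $\Omega$, we have $\widehat\nu_\Omega\in\mathcal M$ and $y_\Omega=y^{\widehat\nu_\Omega}$ in $E$.
\end{proposition}

\noindent\textbf{Proof.}
For $\nu\in\mathcal M$, we have $\int G\nu\,d\nu\le\int y_D\,d\nu=\int fG\nu\le\int fy_D$. This bounds the mass of $\nu$ and the norm of $G\nu$ in $H_0^1(D)$. Compactness follows from the lower semicontinuity of $\nu\mapsto G\nu(x)$, and continuity from the Rellich theorem. The restriction of $G\nu$ to $E$ determines its trace on $\Gamma$, hence $G\nu$ and $\nu$. Finally, $G\omega_x\le G(\cdot,x)$, with equality in $E$, and we integrate this against $\nu_\Omega$.\quad$\Box$

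\medskip
Linear functionals on $\mathcal M$ are maximized by means of a thin obstacle problem.

\begin{proposition}\label{prop:2.2}
For $\varphi\in C^1(\Gamma)$, there is a unique measure $\lambda_\varphi\ge0$ on $\Gamma$, with continuous potential, such that $P=G\lambda_\varphi-\varphi$ is nonnegative on $\Gamma$ and null on $\supp\lambda_\varphi$. We have $\lambda_\varphi(\Gamma)\le C_0\|\varphi\|_\infty$, and $\varphi\mapsto\lambda_\varphi$ is continuous from the uniform to the weak* topology. A measure $\nu\in\mathcal M$ maximizes $\int\varphi\,d\nu$ over $\mathcal M$ if and only if
\begin{equation}\label{2.2}
\int P\,d\nu=\int y^\nu\,d\lambda_\varphi=0 .
\end{equation}
\end{proposition}

\noindent\textbf{Proof.}
Minimize $\int|\nabla v|^2$ over the functions $v\in H_0^1(D)$ with $v\ge\varphi$ q.e. on $\Gamma$. The minimizer is a potential $G\lambda$, equal to $\varphi$ $\lambda$-a.e. By lower semicontinuity, $G\lambda\le\varphi$ on $\supp\lambda$. Since $\Gamma$ is not thin at any of its points, $G\lambda\ge\varphi$ everywhere on $\Gamma$. By the continuity principle, $G\lambda$ is continuous.

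The mass bound follows from $\lambda(\Gamma)^2\min_{\Gamma\times\Gamma}G\le\int\varphi\,d\lambda$. Uniqueness and continuity follow from
$\int G(\lambda_1-\lambda_2)\,d(\lambda_1-\lambda_2)\le\int(\varphi_1-\varphi_2)\,d(\lambda_1-\lambda_2)$.
For $\nu\in\mathcal M$, the symmetry of $G$ gives
$$
\int\varphi\,d\nu=\int y_D\,d\lambda-\int y^\nu\,d\lambda-\int P\,d\nu .
$$
The last two integrals are nonnegative, and both vanish for $\nu=\nu_{D\setminus\supp\lambda}$.\quad$\Box$

\medskip
Let $\Phi$ be a conformal map of the unit disk $\mathbb D$ onto $E$. It extends to a smooth diffeomorphism between neighborhoods of the closures. We use it to identify $E$ with $\mathbb D$ and $\Gamma$ with the unit circle, and we write $z=e^{i\theta-t}$. Then
$$
G(\Phi(z),\Phi(\xi))=-\frac1{2\pi}\log|z-\xi|+H(z,\xi),\qquad H\in C^\infty(\overline{\mathbb D}\times\overline{\mathbb D}).
$$
Accordingly, $G\mu=U\mu+H\mu$ in $\overline{\mathbb D}$, where $U\mu$ is the logarithmic part. For a real measure $\mu$ on $\Gamma$, we introduce
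\begin{equation}\label{2.3}
F_\mu(z)=\frac1{2\pi}\int\frac{\xi+z}{\xi-z}\,d\mu(\xi),\qquad\hbox{so that}\quad
-2(\partial_t+i\partial_\theta)U\mu=F_\mu-F_\mu(0).
\end{equation}
If $F$ is holomorphic in $\mathbb D$ and $\re F\ge0$, the Schwarz--Pick lemma in the half-plane $\{\theta+it;\ t>0\}$ gives $|\partial_tF|\le\re F/t$. Hence $\log|1+F|$ is Lipschitz, with constant $1$, for the hyperbolic metric of this half-plane. In particular,
\begin{equation}\label{2.4}
t\,|1+F| \hbox{ is nondecreasing and } t^{-1}|1+F| \hbox{ is nonincreasing in } t .
\end{equation}

The next result adapts an argument from \cite{DKM}, \cite{MR} to the circle.

\begin{proposition}\label{prop:2.3}
Let $\psi$ be a nonconstant rational function, finite and real on $\Gamma$, such that $r=z\psi'$ has at most $d$ poles in $\mathbb D$, counted with multiplicity. Let $\lambda\ge0$ be a measure on $\Gamma$ with continuous potential, such that $P=U\lambda-\psi$ is nonnegative on $\Gamma$ and null on $K=\supp\lambda$. Then $K$ is a union of at most $d$ nondegenerate closed arcs (possibly $K=\emptyset$ or $K=\Gamma$), $\lambda$ has a density positive a.e. on $K$, and $\{P=0\}\setminus K$ is finite.
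\end{proposition}

\noindent\textbf{Proof.}
The logarithmic energy is nonnegative on measures of zero mass. Hence $\lambda$ minimizes $\int U\mu\,d\mu-2\int\psi\,d\mu$ among positive measures of the same mass. The variations $\theta\mapsto\theta+\varepsilon X(\theta)$ give
$$
-\frac1{4\pi}\iint\cot\frac{\theta-\theta'}2\,\big(X(\theta)-X(\theta')\big)\,d\lambda\,d\lambda=2i\int rX\,d\lambda
$$
for smooth periodic $X$, real or, by linearity, complex. For $X=(\xi+z)/(\xi-z)$, $\xi=e^{i\theta}$, the integrand on the left equals $i(1-X(\theta)X(\theta'))$. We obtain
$$
(F_\lambda-2r)^2=Q,\qquad
Q(z)=4r(z)^2+F_\lambda(0)^2+\frac2\pi\int\big(r(\xi)-r(z)\big)\frac{\xi+z}{\xi-z}\,d\lambda(\xi).
$$
By reflection, $r$ has degree at most $2d$. Thus $Q$ is rational, of degree at most $4d$, without poles on $\Gamma$. It is not identically zero, since $r$ has a pole in $\mathbb D$ and $F_\lambda$ has none.

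It follows that $F_\lambda$ is bounded, so $\lambda=\lambda'd\theta$. Moreover, $F_\lambda$ continues analytically across each arc free of zeros of $Q$. On such an arc, (\ref{2.3}) gives $F_\lambda-2r=\lambda'-2i\partial_\theta P\ne0$, while $\lambda'\partial_\theta P=0$. By connectedness, either $\lambda'>0$ on the whole arc, or $\lambda'=0$ and $P$ is strictly monotone, hence positive, on the whole arc.

It remains to count the components of $K$ when $\emptyset\ne K\ne\Gamma$. On a component of $\Gamma\setminus K$, the function $P$ is analytic and $Q=-4(\partial_\theta P)^2$. Both $P$ and $Q$ vanish at its ends. By Rolle's theorem, $Q$ has also a double zero inside. Each such component accounts for four zeros of $Q$, so there are at most $d$ of them.\quad$\Box$

\section{The relaxed problem and its approximation by domains}

By Proposition \ref{prop:2.1} and strict convexity, the problem
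\begin{equation}\label{3.1}
\min_{\nu\in\mathcal M}J(y^\nu)
\end{equation}
has a unique solution $\nu^*$, and $y^*=y^{\nu^*}$ satisfies $J(y^*)\le m_\infty$. Let $\sigma^*$ be the density, with respect to arc length, of the absolutely continuous part of $\nu^*$. We define on $\Gamma$ the function $\rho^*$, and then the constant $\mathcal C$, by
\begin{equation}\label{3.2}
\rho^*=\Big(\tfrac12\partial_2^2j(\cdot,y^*)\Big)^{1/4}\sqrt{\sigma^*}\;\mathbf 1_{\{y^*>0\}},\qquad
\mathcal C=c_*\Big(\int_\Gamma\rho^*\,d\mathcal H^1\Big)^4,\qquad c_*=\frac{\zeta(3)}{32\pi^3}.
\end{equation}

\begin{theorem}\label{thm:3.1}
Assume (\ref{1.3}), (\ref{1.4}).

\noindent(i) We have $m_\infty=J(y^*)$ and $\limsup_{N\to\infty}N^3(m_N-m_\infty)\le\mathcal C<\infty$.

\noindent(ii) If
\begin{equation}\label{3.3}
\supp\nu^*\ne\Gamma,
\end{equation}
then $\lim_{N\to\infty}N^3(m_N-m_\infty)=\mathcal C$.

\noindent(iii) Assume (\ref{3.3}) and $\mathcal C>0$. Let $\Omega_N$ be admissible, with at most $N$ holes and $J(y_{\Omega_N})=m_N+o(N^{-3})$. Choose any point $x_{N,i}$ in each hole. Then
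$$
\frac1N\sum_i\delta_{x_{N,i}}\ \longrightarrow\ \frac{\rho^*\,\mathcal H^1|_\Gamma}{\int_\Gamma\rho^*\,d\mathcal H^1}\qquad\hbox{weak* on }\overline D .
$$
\end{theorem}

Part (i) is proved in Section 4 and parts (ii), (iii) in Section 5. Both proofs use the coordinates $(\theta,t)$. Let $\sigma$ be the density with respect to $d\theta$ of the absolutely continuous part of $\nu^*$, and put
$$
\sigma_+=\sigma\mathbf 1_{\{y^*>0\}},\qquad a=\tfrac12|\Phi'|^2\partial_2^2j(\Phi,y^*)\quad\hbox{on }\Gamma .
$$
Since $\sigma=\sigma^*|\Phi'|$, we have the first of the following identities. The second explains the constant $c_*$:
\begin{equation}\label{3.4}
\mathcal C=c_*\Big(\int(a\sigma_+^2)^{1/4}d\theta\Big)^4,\qquad
\int_0^\infty\frac{s^2\,ds}{e^{4\pi\rho s}-1}=\frac{c_*}{\rho^3}\quad(\rho>0).
\end{equation}
The function $F_{\nu^*}$ belongs to the Hardy space of exponent $1/2$. By the Hardy--Littlewood maximal theorem \cite{Du},
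\begin{equation}\label{3.5}
A=|1+F_{\nu^*}|\quad\hbox{satisfies}\quad M(\theta):=\sup_{t>0}A(\theta,t)^{1/2}\in L^1(d\theta).
\end{equation}
We call $\theta$ \emph{regular} if $F_{\nu^*}$ has at $e^{i\theta}$ a finite nontangential limit with real part $\sigma(\theta)$. Almost every $\theta$ is regular, \cite{Du}. By (\ref{2.3}), $|\nabla y^*|\le CA$. At a regular point, $\nabla y^*$ has a nontangential limit and $y^*$ tends nontangentially to its value $y^*(\theta)$.

The optimality condition in (\ref{3.1}) is $\int_E\partial_2j(x,y^*)(y^\nu-y^*)\,dx\ge0$ for $\nu\in\mathcal M$. By Proposition \ref{prop:2.1} and Taylor's formula, every admissible $\Omega$ satisfies
\begin{equation}\label{3.6}
J(y_\Omega)-J(y^*)\ge\int_E\tfrac12\partial_2^2j(x,\bar y_\Omega)(y_\Omega-y^*)^2dx\ge c\,\|y_\Omega-y^*\|_{L^2(E)}^2,
\end{equation}
with $\bar y_\Omega$ between $y^*$ and $y_\Omega$. The role of (\ref{3.3}) is to force $\nu_\Omega$ to stay close to $\Gamma$.

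\begin{proposition}\label{prop:3.1}
Under (\ref{3.3}), there is $C$ such that, for any admissible $\Omega$ and $0<\ell<1$,
\begin{equation}\label{3.7}
\int\omega_x\big(\{\xi;\ |\xi-x|>\ell\}\big)\,d\nu_\Omega(x)\le\frac C\ell\,\|y_\Omega-y^*\|_{L^2(E)} .
\end{equation}
\end{proposition}

\noindent\textbf{Proof.}
Take $0\le\phi\in C^\infty(\Gamma)$, $\phi\not\equiv0$, null on $\supp\nu^*$. Extend $P_0(x)=\int\phi\,d\omega_x$ smoothly across $\Gamma$ to $E$. Then $P_0=-G(\mathbf 1_E\Delta P_0)$, so that
$$
\int P_0\,d\nu_\Omega=\int\phi\,d(\widehat\nu_\Omega-\nu^*)=\int_E(y_\Omega-y^*)\Delta P_0\,dx .
$$
It is enough to bound the integrand in (\ref{3.7}) by $CP_0(x)/\ell$. In a fixed exterior collar of $\Gamma$, the boundary Lipschitz estimate for harmonic functions bounds it by $C\operatorname{dist}(x,\Gamma)/\ell$, and Hopf's lemma gives $\operatorname{dist}(x,\Gamma)\le CP_0(x)$. Outside the collar, $\omega_x(\Gamma)\le CP_0(x)$ by the maximum principle.\quad$\Box$

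\begin{corollary}\label{cor:3.1}
Under (\ref{3.3}), the problem $(\mathcal P)$ has a solution if and only if $y^*=0$ q.e. on $\supp\nu^*$. In this case $D\setminus\supp\nu^*$ is a solution. In particular, there is no solution if $\mathcal C>0$.
\end{corollary}

\noindent\textbf{Proof.}
If $\Omega$ is optimal, then $y_\Omega=y^*$ in $E$, by Theorem \ref{thm:3.1}(i) and (\ref{3.6}). By (\ref{3.7}), $\nu_\Omega$ is carried by $\Gamma$, so $\nu_\Omega=\widehat\nu_\Omega=\nu^*$. Hence $y^*=y_\Omega$ vanishes q.e. on $D\setminus\Omega\supset\supp\nu^*$. Conversely, the stated condition means that $y^*$ is the state of $D\setminus\supp\nu^*$.\quad$\Box$

\medskip
Condition (\ref{3.3}) holds as soon as shapes are less effective than a nonnegative boundary control on $\Gamma$.

\begin{proposition}\label{prop:3.2}
Suppose that some $y\in C(\overline E)$ with $y\ge0$ and $-\Delta y=f$ in $E$ satisfies $J(y)<J(y^*)$. Then (\ref{3.3}) holds.
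\end{proposition}

\noindent\textbf{Proof.}
The measure $\nu^*$ maximizes $\int q\,d\nu$ over $\mathcal M$, where $q=G(\mathbf 1_E\partial_2j(\cdot,y^*))\in C^1(D)$. If $\supp\nu^*=\Gamma$, then $G\lambda_q=q$ on $\Gamma$, by (\ref{2.2}). Thus
$\int_E\partial_2j(x,y^*)v\,dx=\int v\,d\lambda_q$
for $v=G\nu^*$ and for the potentials $v$ of smooth densities on $\Gamma$. The latter are uniformly dense among the functions continuous in $\overline E$ and harmonic in $E$. We may therefore take $v=y-y^*$, and (\ref{2.2}) gives $\int_E\partial_2j(x,y^*)(y-y^*)\,dx=\int y\,d\lambda_q\ge0$. By convexity, $J(y)\ge J(y^*)$, a contradiction.\quad$\Box$

\begin{remark}
Theorem \ref{thm:3.1} remains valid in the class used in \cite{MT}, that is, for $C^2$ domains with $E\subset\subset\Omega\subset\subset D$. The lower estimate is inherited. The sets constructed below are of the form $D\setminus K$, where $K$ consists of at most $N$ arcs of $\Gamma$. Push $K$ away from $\overline E$ by a diffeomorphism of $D$ that is $C^1$ close to the identity. Then exhaust the component containing $E$ by smooth domains with at most $N$ holes. Both operations change the state in $E$ arbitrarily little.
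\end{remark}

\section{Construction of the domains}

\subsection{A quadrature formula realized by domains}

Let $B$ be a finite Blaschke product with $B(0)=0$. We denote by $d(B)$ its degree plus the number of its distinct zeros. Let $S_B$ be the real space of the rational functions $\psi$, finite and real on $\Gamma$, such that $B\psi$ is holomorphic in $\mathbb D$. Let $\Pi$ be the orthogonal projection of $L^2(d\theta)$ onto $S_B$. It acts on measures as well. By (\ref{2.3}), if $\Pi\mu=0$, then $F_\mu/B$ is holomorphic in $\mathbb D$.

For $g\in S_B$, the function $Bg$ lies in the orthogonal complement of $zB^2H^2$ in the Hardy space $H^2$. The reproducing kernel of this subspace equals $(1+2|B'|)/2\pi$ on the diagonal of $\Gamma\times\Gamma$. Consequently,
\begin{equation}\label{4.1}
\|g\|_\infty^2\le(1+\|B'\|_\infty)\|g\|_2^2,\qquad g\in S_B .
\end{equation}

\begin{proposition}\label{prop:4.1}
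Let $\beta>0$ and $\nu\in\mathcal M$. Let $B=B_N$ be finite Blaschke products, divisible by $z^{\lfloor\beta N\rfloor}$, with $\|B'\|_\infty=O(N^3)$. For large $N$, there is a union $K$ of at most $d(B)$ closed arcs of $\Gamma$ such that
$$
\|\Pi(\nu_{D\setminus K}-\nu)\|_\infty\le N^{-4}.
$$
\end{proposition}

\noindent\textbf{Proof.}
The space $S_B$ contains the trigonometric polynomials of degree $\lfloor\beta N\rfloor$. The norm of $\Pi$ in $C(\Gamma)$ is $O(N^{3/2})$ by (\ref{4.1}), and $H$ is smooth. Hence, for large $N$,
$$
\sup_{\xi\in\Gamma}\|(I-\Pi)H(\cdot,\xi)\|_\infty\le\gamma:=N^{-8}.
$$
To $\widetilde\nu\in\mathcal M$ and a measure $\lambda\ge0$ on $\Gamma$ of mass at most $T$, we associate
$$
g=\Pi(\widetilde\nu-\nu),\qquad \varphi=\gamma^2\re(zB)-g+(I-\Pi)H\lambda .
$$
Consider the multivalued map that sends $(\widetilde\nu,\lambda)$ to the set of pairs $(\nu',\lambda_\varphi)$, where $\nu'$ maximizes $\int\varphi\,d\nu'$ over $\mathcal M$. By Propositions \ref{prop:2.1} and \ref{prop:2.2}, it has nonempty convex values and weak* closed graph, and
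\begin{equation}\label{4.2}
\lambda_\varphi(\Gamma)\le C_0\big(\gamma^2+\|g\|_\infty+\gamma\lambda(\Gamma)\big).
\end{equation}
If $C_0\gamma\le1/2$ and $T$ is large, it maps its compact convex domain into itself. The Kakutani--Fan--Glicksberg theorem \cite{Gl} gives a fixed point $(\widetilde\nu,\lambda)$. At this point,
$$
P=G\lambda-\varphi=U\lambda-\psi,\qquad \psi=\gamma^2\re(zB)-g-\Pi H\lambda\quad\hbox{on }\Gamma .
$$
On $\Gamma$ we have $2\re(zB)=zB+1/(zB)$. So $\psi$ is rational, and its pole at $0$ is not cancelled by the terms from $S_B$. The function $z\psi'$ has at most $d(B)$ poles in $\mathbb D$. Proposition \ref{prop:2.3} applies to $K=\supp\lambda$.

By (\ref{2.2}), $\widetilde\nu$ is carried by $\{P=0\}$, hence by $K$, since it has no atoms. Again by (\ref{2.2}), the trace of $y^{\widetilde\nu}$ vanishes on the arcs of $K$. Thus $y^{\widetilde\nu}\in H_0^1(D\setminus K)$ and $\widetilde\nu=\nu_{D\setminus K}$.

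Finally, the inequality $\int\varphi\,d(\widetilde\nu-\nu)\ge0$ and (\ref{4.2}) give
$$
\|g\|_2^2\le C\big(\gamma^2+\gamma\lambda(\Gamma)\big)\le C\big(\gamma^2+\gamma\|g\|_\infty\big).
$$
By (\ref{4.1}), $\|g\|_\infty\le CN^3\gamma\le N^{-4}$ for large $N$.\quad$\Box$

\subsection{The choice of the Blaschke product}

We use two factors. The first has small degree and controls the singularities of $\nu^*$. The second prescribes the density of the holes.

Fix a small $\beta>0$. For $k\ge0$ and $0\le l<2^k$, let $z_{k,l}$ be the point with $\theta=2\pi l2^{-k}$ and $t=2^{-k}$. Let $B_1$ have a zero of order $\lfloor\beta N\rfloor$ at the origin and, at each $z_{k,l}$, a zero of order
$$
n_{k,l}=\big\lfloor(\beta N2^{-k})^{1/2}A(z_{k,l})^{1/4}\big\rfloor .
$$
We have $A(z_{k,l})\le CM(\theta)^2$ for $|\theta-2\pi l2^{-k}|\le\pi2^{-k}$. Hence
$$
\sum_{k,l}n_{k,l}\le\int\sum_{k\ge0}2^k\big\lfloor(C\beta N2^{-k}M)^{1/2}\big\rfloor\,d\theta\le C\beta N\int M\,d\theta .
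$$
By (\ref{3.5}), $\deg B_1\le C_1\beta N$, with $C_1$ independent of $\beta$ and $N$. Since $A\le C/t$ for $t\le1$, all the zeros satisfy $t\ge cN^{-2}$, so that $\|B_1'\|_\infty=O(N^3)$.

Next, let $\rho>0$ be continuous on $\Gamma$, with $\int\rho\,d\theta<1-2C_1\beta$. For a Blaschke product $B_0$ with zeros $w_i$, we have $|B_0'(\xi)|=\sum_i(1-|w_i|^2)/|\xi-w_i|^2$ on $\Gamma$, and the integral of this function is $2\pi\deg B_0$. Approximate a function slightly larger than $\rho$ by its Poisson integral, and then by Riemann sums with rational weights. This gives $B_0$ and $\alpha>0$, independent of $N$, such that
$$
\alpha|B_0'|\ge2\pi\rho\ \hbox{ on }\Gamma,\qquad \alpha\deg B_0<1-2C_1\beta .
$$
We take $B=B_0^{\lfloor\alpha N\rfloor}B_1$. For large $N$, we have $d(B)\le(\alpha N+1)\deg B_0+2C_1\beta N\le N$.

Proposition \ref{prop:4.1} with $\nu=\nu^*$ gives a set $\Omega_N=D\setminus K$ with at most $N$ holes. Put
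$$
g=\Pi(\nu_{\Omega_N}-\nu^*),\qquad \mu=\nu_{\Omega_N}-\nu^*-g\,d\theta,\qquad \Psi=F_\mu,\qquad F=F_{\nu^*}+N^{-4}.
$$
Then $\Psi/B$ is holomorphic, and both $F$ and $F+\Psi$ have nonnegative real part. The function $(1+F)^{-1}-(1+F+\Psi)^{-1}$ is bounded by $1$ and divisible by $B$. Therefore
\begin{equation}\label{4.3}
|\Psi|\le|B|\,|1+F|\,|1+F+\Psi| .
\end{equation}
We rescale the depth by $t=s/N$ and set
$$
\Psi_0(\theta,s)=\Psi(\theta,s/N),\qquad \Psi_1=\int_s^\infty\Psi_0\,ds',\qquad \Psi_2=\int_s^\infty\Psi_1\,ds' .
$$

\begin{proposition}\label{prop:4.2}
For large $N$, there is $b=b_N(\theta)$ with $c\le b\le CM(\theta)$ such that, with $u=bs$,
\begin{gather}
|\Psi_0|\le\frac{Cb^2}{u(1+u)^5},\qquad |\Psi_1|\le\frac{Cb}{u^{1/4}(1+u)^4},\qquad |\Psi_2|\le\frac C{(1+u)^3},\label{4.4}\\
A(\theta,s/N)\le CM(\theta)\,b\,\max(u,1/u)^{1/2}.\label{4.5}
\end{gather}
The constants $c,C>0$ may depend on $\beta$, but not on $\rho$ or $N$.
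\end{proposition}

\noindent\textbf{Proof.}
Let $C_2$ be a large absolute constant. By (\ref{2.4}), the equation $\beta Nh\,A(\theta,h)^{1/2}=C_2$ has a unique solution $h$, and $cN^{-2}\le h\le1$ for large $N$. Put $b=1/(Nh)=\beta A(\theta,h)^{1/2}/C_2$, so that $u=t/h$. The bounds on $b$ are clear. Inequality (\ref{4.5}) follows from $A\le MA^{1/2}$ and (\ref{2.4}).

Let $h\le t\le1$. The point $(\theta,t)$ lies within an absolute hyperbolic distance $R_0$ of some $z_{k,l}$. By (\ref{2.4}), $\beta NtA(\theta,t)^{1/2}\ge C_2u^{1/2}$. If $C_2$ is large enough, this gives $n_{k,l}\ge u^{1/4}\ge1$. In particular, $F$ and $F+\Psi$ agree at $z_{k,l}$. Both are therefore bounded by $CA(z_{k,l})$ in the hyperbolic disk of radius $2R_0$ around this point. The Schwarz lemma gives, with an absolute $\vartheta<1$,
$$
|\Psi(\theta,t)|\le CA(\theta,t)\,\vartheta^{u^{1/4}}\le CA(\theta,h)\,u\,\vartheta^{u^{1/4}} .
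$$
For $t\le h$, we use this bound at $t=h$ and apply (\ref{2.4}) to $F$ and $F+\Psi$. We get $|\Psi|\le CA(\theta,h)/u$.

For $t\ge1$, we use that the total variation of $\mu$ is bounded, so $|\Psi|\le C$ at depth $1/2$. The zero at the origin then gives $|\Psi|\le Ce^{-\beta Nt/3}\le Cu^{-6}$, because $u\le CN^2t$.

This proves the first bound in (\ref{4.4}). The other two follow by integration.\quad$\Box$

\medskip
At regular points there is a sharp bound.

\begin{proposition}\label{prop:4.3}
For every regular $\theta$ and every $s>0$,
\begin{equation}\label{4.6}
\limsup_{N\to\infty}\Big[(e^{4\pi\rho s}-1)|\Psi_0|^2-4\sigma_+\re\Psi_0\Big]\le4\sigma_+^2 .
\end{equation}
\end{proposition}

\noindent\textbf{Proof.}
Write $z=e^{i(\theta+Z/N)}$, with $Z=X+iY$ in the upper half-plane. In this variable, $F$ converges locally uniformly to a constant with real part $\sigma=\sigma(\theta)$. We have $\re(F+\Psi)\ge0$, and $\Psi$ is bounded at $Z=i$ by (\ref{4.4}). So the functions $\Psi$ form a normal family. Let $\Theta$ be any limit. Then $\re\Theta\ge-\sigma$.

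We have $|B_0(z)|^{\lfloor\alpha N\rfloor}\to e^{-\alpha|B_0'(e^{i\theta})|Y}\le e^{-2\pi\rho Y}$, where $\rho=\rho(\theta)$. By (\ref{4.3}), $|\Theta|\le Ce^{-2\pi\rho Y}(1+|\Theta|)$. Hence $|\Theta|\le Ce^{-2\pi\rho Y}$ for large $Y$, uniformly in $X$. For $\sigma'>\sigma$, the function $e^{-2\pi i\rho Z}\Theta/(\Theta+2\sigma')$ is thus bounded in the half-plane, and its modulus is at most $e^{2\pi\rho Y}$. By the Phragm\'en--Lindel\"of principle, it is bounded by $1$. Letting $\sigma'\to\sigma$, we get
$$
e^{4\pi\rho Y}|\Theta|^2\le|\Theta+2\sigma|^2 .
$$
At $Z=is$, this is (\ref{4.6}) in the case $y^*(\theta)>0$.

If $y^*(\theta)=0$, we show that $\Theta=0$. The Fourier coefficients of $\mu$ vanish up to order $\lfloor\beta N\rfloor$, so $H\mu=O(N^{-4})$. Consequently, uniformly in $E$,
\begin{equation}\label{4.7}
y_{\Omega_N}-y^*=\frac{v_N}N+O(N^{-4}),\qquad v_N:=-NU\mu=-\tfrac12\re\Psi_1 .
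\end{equation}
In the variable $Z$, the functions $Ny^*$ converge to a nonnegative linear function, that is, to $c_0Y$. By (\ref{2.3}) and (\ref{4.4}), along the chosen subsequence $v_N$ converges to a harmonic function $v$ with $2(\partial_Y+i\partial_X)v=\Theta$ and $v(iY)=O(Y^{-4})$ at infinity. Since $y_{\Omega_N}\ge0$, we have $c_0Y+v\ge0$. By the Herglotz representation, $v$ is the Poisson integral of a positive measure. This measure is zero, as otherwise $v(iY)\ge c/Y$ for large $Y$. Thus $v=0$ and $\Theta=0$.\quad$\Box$

\subsection{The estimate of the cost}

\noindent\textbf{Proof of Theorem \ref{thm:3.1}(i).}
Put $\Lambda=|z\Phi'|^2\partial_2j(\Phi,y^*)$. Relation (\ref{4.7}) and Taylor's formula give
\begin{equation}\label{4.8}
N^3\big(J(y_{\Omega_N})-J(y^*)\big)=N\iint\Lambda(\theta,s/N)\,v_N\,d\theta\,ds+\iint a_Nv_N^2\,d\theta\,ds+O(1/N).
\end{equation}
Here the $a_N$ are uniformly bounded and $a_N(\theta,s)\to a(\theta)$ for regular $\theta$. We have $|\partial_\theta\Lambda|\le CA$, and Proposition \ref{prop:4.2} yields
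\begin{equation}\label{4.9}
\int_0^\infty\big(|\partial_\theta\Lambda|\,|\Psi_2|+v_N^2+s^2|\Psi_0|^2\big)\,ds\le CM(\theta),\qquad\int_0^\infty s^2v_N^2\,ds\le C .
\end{equation}
On each set $\{M\le L\}\times(0,\infty)$, the first integrand has an integrable majorant independent of $N$. The remaining set contributes at most $C\int_{\{M>L\}}M\,d\theta$, which is small for large $L$. For fixed $s$, the functions $\Psi_0(\cdot,s)$ and $\Psi_2(\cdot,s)$ are uniformly bounded by (\ref{4.4}), and their Fourier coefficients of order less than $\lfloor\beta N\rfloor$ vanish. So they tend to zero weak* in $L^\infty(d\theta)$.

Since $\partial_\theta\Psi_2=iN\Psi_1$, the first term on the right of (\ref{4.8}) equals $\frac12\iint\partial_\theta\Lambda\,\im\Psi_2$. The factor $\partial_\theta\Lambda(\theta,s/N)$ converges at regular $\theta$, boundedly on $\{M\le L\}$. By the preceding observations, this term tends to zero.

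In the second term, the same observations allow us to replace $a_N$ by $a$. By (\ref{2.3}), $(\partial_s^2+N^{-2}\partial_\theta^2)v_N^2=\frac12|\Psi_0|^2$. Multiply by $s^2\chi(\theta)/2$, with $\chi$ smooth, and integrate by parts. The boundary terms vanish by (\ref{4.4}), and the second bound in (\ref{4.9}) gives
$$
\iint\chi v_N^2=\frac14\iint\chi s^2|\Psi_0|^2+o(1).
$$
By the first bound in (\ref{4.9}) and density in $L^1(M\,d\theta)$, this holds for $\chi=a$ as well.

On $\{M\le L\}$ we use (\ref{4.6}) and Fatou's lemma, first in $\theta$ and then in $s$. The term containing $\re\Psi_0$ disappears by weak* convergence. With (\ref{3.4}), we obtain
$$
\limsup_{N\to\infty}N^3\big(m_N-J(y^*)\big)\le c_*\int_{\{M\le L\}}\frac{a\sigma_+^2}{\rho^3}\,d\theta+C\int_{\{M>L\}}M\,d\theta,
$$
where $C$ does not depend on $\rho$ or $L$. On $\{M\le L\}$ we have $\sigma\le L^2$. Let $\rho$ approach, boundedly a.e. and with a positive lower bound, a suitable multiple of $(a\sigma_+^2)^{1/4}\mathbf 1_{\{M\le L\}}+\varepsilon$, and then let $\varepsilon\to0$. This shows that the infimum over $\rho$ of the first term is at most $(1-2C_1\beta)^{-3}\mathcal C$. We let $L\to\infty$ and then $\beta\to0$. Since $J(y^*)\le m_\infty\le m_N$, part (i) follows.\quad$\Box$

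\section{The lower estimate}

\subsection{A problem in the half-plane}

We write $Q_R=(-R,R)\times(0,R)$ and denote by $p_Y(X)=Y/(\pi(X^2+Y^2))$ the Poisson kernel. Recall that locally uniform convergence of nonnegative harmonic functions in the upper half-plane implies vague convergence of their boundary measures.

\begin{proposition}\label{prop:5.1}
Let $\sigma,d>0$. For a sequence $R\to\infty$, let $V=V_R\ge0$ be harmonic in the upper half-plane, with boundary measure $\mu$ whose restriction to $(-R,R)$ is carried by at most $2Rd$ points. Let $v=v_R$ be harmonic in $Q_R$, with $2\partial_Yv=V-\sigma$. Then
$$
\liminf_{R\to\infty}\frac1{2R}\int_{Q_R}v^2\ge\frac{c_*\sigma^2}{d^3}.
$$
\end{proposition}

\noindent\textbf{Proof.}
We may assume $\int_{Q_R}v^2\le CR$. Interior estimates give $\nabla v(RZ)=O(R^{-3/2})$, locally uniformly in $Z\in Q_1$. Hence $V(RZ)\to\sigma$ in $Q_1$ and, by Harnack's inequality and analyticity, locally uniformly in the half-plane. The same holds for $V(RZ+iY)$, with $Y>0$ fixed. Passing to the boundary measures, we get for $0<r<1$ and $T=rR$
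\begin{equation}\label{5.1}
\mu([-T,T])=2T\sigma+o(R),\qquad\int_{-T}^TV(X,Y)\,dX=2T\sigma+o(R).
\end{equation}

Fix $r$ and $Y$. Put $d_1=d/r$ and
$$
S(X)=\Big(\frac{\sin\pi d_1X}{\pi d_1X}\Big)^2=\int_0^{d_1}\frac{2(d_1-\tau)}{d_1^2}\cos(2\pi\tau X)\,d\tau,\qquad
\eta=p_{2Y}\Big(1-\frac S{S(2iY)}\Big).
$$
Clearly $\eta\le p_{2Y}$. The Fourier transform of $p_{2Y}$ is $e^{-4\pi Y|k|}$. Hence that of $p_{2Y}(X)(\cosh4\pi\tau Y-\cos2\pi\tau X)$ is $\sinh\big(4\pi Y(\tau-|k|)_+\big)$. It follows that $\eta$ is positive definite and that its transform vanishes for $|k|\ge d_1$. Moreover, $\eta=p_{2Y}$ at the nonzero multiples of $1/d_1$. Poisson summation gives
\begin{equation}\label{5.2}
\int\eta+\frac{p_{2Y}(0)-\eta(0)}{d_1}=\frac1{d_1}\sum_{l\in\mathbb Z}p_{2Y}(l/d_1)=1+\frac2{e^{4\pi d_1Y}-1}.
\end{equation}

Let $\mu'=\sum c_i\delta_{X_i}$ be the restriction of $\mu$ to $|X|\le(1-\delta)T$, with $\delta>0$ small. We have $V(\cdot,Y)\ge p_Y*\mu'$ and $\int_{|X|>T}(p_Y*\mu')^2=O(1/R)$. Therefore
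$$
\int_{-T}^TV^2dX+o(1)\ge\sum_{i,l}c_ic_l\,p_{2Y}(X_i-X_l)\ge\sum_{i,l}c_ic_l\,\eta(X_i-X_l)+\big(p_{2Y}(0)-\eta(0)\big)\sum_ic_i^2 .
$$
Apply the positive definiteness of $\eta$ to $\mu'-\sigma\mathbf 1_{[-T,T]}dX$. By (\ref{5.1}), the double sum on the right is at least $2T\sigma^2(1-2\delta)\int\eta+o(R)$. There are at most $2Td_1$ atoms, so the Cauchy--Schwarz inequality gives $\sum c_i^2\ge2T\sigma^2(1-2\delta)/d_1+o(R)$. We use (\ref{5.1}), (\ref{5.2}) and let $\delta\to0$:
\begin{equation}\label{5.3}
\liminf_{R\to\infty}\frac1{2R}\int_{-T}^T2(\partial_Yv)^2dX\ge\frac{r\sigma^2}{e^{4\pi d_1Y}-1}.
\end{equation}

Let $\chi(X)=\chi_0(X/R)$, where $\chi_0\in C_c^\infty(-1,1)$, $0\le\chi_0\le1$ and $\chi_0=1$ on $[-r,r]$. Interior estimates on Whitney squares give $\iint Y^2|\nabla v|^2\le CR$, the integral being over $\supp\chi\times(0,R/2)$. The function
$$
I(Y)=\int\chi\big((\partial_Yv)^2-(\partial_Xv)^2\big)\,dX
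$$
satisfies $I'=2\int\chi'\,\partial_Xv\,\partial_Yv\,dX$ and $I(R/2)=O(R^{-2})$. Thus $I(Y)=O(1)$ for fixed $Y$. So (\ref{5.3}) also holds with $\int\chi|\nabla v|^2dX$ in place of the integral on its left.

Finally, let $\psi(Y)=\min\{(Y-\varepsilon)_+^2,(\varepsilon^{-1}-Y)_+^2\}$, for which $\psi''\le2$ in distributions. Since $\Delta v^2=2|\nabla v|^2$,
$$
\iint\chi\psi|\nabla v|^2\le\big(1+C_\varepsilon R^{-2}\big)\int_{Q_R}v^2 .
$$
We divide by $2R$, apply Fatou's lemma in $Y$, let $\varepsilon\to0$ and $r\to1$, and use (\ref{3.4}).\quad$\Box$

\subsection{Localization}

\noindent\textbf{Proof of Theorem \ref{thm:3.1}(ii), (iii).}
Let $\Omega_N$ have at most $N$ holes and let $y_N=y_{\Omega_N}$ satisfy $J(y_N)=m_N+o(N^{-3})$. Mark a point $x_{N,i}$ in each hole. By (i) and (\ref{3.6}), $\|y_N-y^*\|_{L^2(E)}=O(N^{-3/2})$. By Proposition \ref{prop:2.1}, $\widehat\nu_{\Omega_N}\to\nu^*$ weak*. The measure
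$$
\varsigma_N=\int\omega_x|_{\{|\xi-x|>N^{-5/4}\}}\,d\nu_{\Omega_N}(x)
$$
has mass $O(N^{-1/4})$, by (\ref{3.7}). The remainder $\widehat\nu_{\Omega_N}-\varsigma_N$ is carried by the points within distance $N^{-5/4}$ of $D\setminus\Omega_N$.

Let $e_N$ be the measure on $E$ whose density is $N^3$ times the integrand in (\ref{3.6}). Put
$$
\kappa_N=\frac1N\sum_i\delta_{x_{N,i}},\qquad\iota_N=|\nabla y_N|^2dx+N^{1/4}\varsigma_N .
$$
These three sequences are bounded. From any subsequence we extract another along which they converge weak* on $\overline D$ to $e$, $\kappa$, $\iota$. Let $e'$, $\kappa'$ be the densities with respect to $d\theta$ of the absolutely continuous parts of $e|_\Gamma$, $\kappa|_\Gamma$. We claim that, for each $\tau>0$,
\begin{equation}\label{5.4}
e'+\tau\kappa'\ge\inf_{d>0}\big(c_*a\sigma_+^2d^{-3}+\tau d\big)\quad\hbox{a.e.}
\end{equation}

Fix $\varepsilon>0$. Let $W_N(\theta)$ be the image of the square $(-R,R)^2$ under $Z\mapsto\Phi(e^{i(\theta+Z/N)})$, and set
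$$
\ell_R(\theta)=\liminf_{N\to\infty}\frac N{2R}(e_N+\tau\kappa_N+\varepsilon\iota_N)\big(W_N(\theta)\big).
$$
A given point belongs to $W_N(\theta)$ for a set of $\theta$ of measure at most $2R/N$. Testing with nonnegative continuous functions and using the theorems of Fubini and Fatou, we get $e+\tau\kappa+\varepsilon\iota\ge\ell_R\,d\theta$. Since $\varepsilon$ is arbitrary, it is enough to bound $\liminf_{R\to\infty}\ell_R(\theta)$ from below by the right side of (\ref{5.4}). We may assume that $\theta$ is regular and $\sigma_+(\theta)>0$.

Fix such a $\theta$, an $R$ with $\ell_R(\theta)<\infty$, and a subsequence realizing $\ell_R(\theta)$. We work in the variable $Z$ and pass to further subsequences when needed. The harmonic functions $v_N=N(y_N-y^*)$ are bounded in $L^2(Q_R)$, so they converge locally uniformly to some $v$. In particular, $y_N\to y^*(\theta)>0$ in $Q_R$. The number $k$ of marked points in the square may be taken constant, and these points converge to $Z_1,\dots,Z_k$. By Fatou's lemma,
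\begin{equation}\label{5.5}
\ell_R(\theta)\ge\frac1{2R}\Big(a(\theta)\int_{Q_R}v^2+\tau k\Big).
\end{equation}

By (\ref{2.3}) and $\widehat\nu_{\Omega_N}\to\nu^*$, we have $2\partial_Yv_N=V_N-\sigma(\theta)+o(1)$, where $V_N=\re F_{\widehat\nu_{\Omega_N}}\ge0$. By Harnack's inequality, $V_N$ converges in the half-plane to some $V\ge0$, with $2\partial_Yv=V-\sigma(\theta)$ in $Q_R$. The boundary measure $\mu$ of $V$ is the vague limit of $N\widehat\nu_{\Omega_N}(\theta+\cdot/N)$.

We show that, in the open square, the complements of the $\Omega_N$ can accumulate only at $Z_1,\dots,Z_k$. Suppose that they accumulate at another point. Each component of the complement is unbounded or contains its marked point. So the components that approach this point must leave a fixed small disk around it. Then $y_N$ vanishes q.e. on a continuum in the square whose diameter, and hence capacity, is bounded below. The Poincar\'e inequality gives
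$$
\int_{(-R,R)^2}y_N^2\,dX\,dY\le C\int_{W_N(\theta)}|\nabla y_N|^2dx=O(1/N),
$$
which contradicts $y_N\to y^*(\theta)>0$.

We also have $N\varsigma_N(W_N(\theta))=O(N^{-1/4})$. It follows that $\mu|_{(-R,R)}$ is carried by at most $k$ points. Now let $R\to\infty$ along a sequence realizing $\liminf\ell_R(\theta)$, supposed finite, and such that $k/2R\to d_0$. By Proposition \ref{prop:5.1} and (\ref{5.5}), this lower limit is at least $c_*a\sigma^2d^{-3}+\tau d_0$ for every $d>d_0$. Letting $d\to d_0$ proves (\ref{5.4}).

Outside one null set, (\ref{5.4}) holds for all rational $\tau>0$, hence for all $\tau>0$. Where $\sigma_+>0$, letting $\tau\to\infty$ shows that $\kappa'>0$. The choice $\tau=3c_*a\sigma_+^2/\kappa'^4$ then gives $e'\ge c_*a\sigma_+^2/\kappa'^3$. By (\ref{3.6}), H\"older's inequality and $\int\kappa'\,d\theta\le\kappa(\overline D)\le1$,
$$
\liminf N^3\big(J(y_N)-m_\infty\big)\ge e(\overline D)\ge c_*\int_{\{\sigma_+>0\}}\frac{a\sigma_+^2}{\kappa'^3}\,d\theta\ge c_*\Big(\int(a\sigma_+^2)^{1/4}d\theta\Big)^4=\mathcal C .
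$$
Together with (i), this proves (ii), and all these inequalities are equalities. If $\mathcal C>0$, the equality case in H\"older's inequality shows that $\kappa'$ is proportional to $(a\sigma_+^2)^{1/4}$ and has integral $1$. Thus $\kappa=\kappa'd\theta$, for every subsequence. This proves (iii).\quad$\Box$

\section{Examples}

We use the geometry of the numerical tests in \cite{MT}: $D=(-3,3)^2$, and $E$ is the disk of radius $1/2$ centered at the origin.

\medskip
\textbf{Example 1.}

The first test in \cite{MT} has $f=1$, $j=(y-y_d)^2$ and $y_d=\frac1{16}-(x_1-\frac12)^2-(x_2-\frac12)^2$. Here $y_E=\frac1{16}-\frac14|x|^2$, so $y_E-y_d=\frac34|x|^2+\frac12-x_1-x_2$. For any admissible $\Omega$, the function $v=y_\Omega-y_E$ is nonnegative and harmonic in $E$. Hence $|\nabla v(0)|\le4v(0)$ and
$$
\int_E(y_E-y_d)v\,dx=\frac{19\pi}{128}v(0)-\frac\pi{64}(1,1)\cdot\nabla v(0)\ge\frac{(19-8\sqrt2)\pi}{128}v(0)\ge0 .
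$$
Thus $\Omega=E$ is a global solution, $y^*=0$ on $\Gamma$ and $\mathcal C=0$. The optimal value is $123\pi/1024\approx0.377$. The domain with one hole computed in \cite{MT}, of cost about $0.998$, is therefore not globally optimal.

\medskip
\textbf{Example 2.}

In the second test, $f=4$ and $y_d=1-|x|^2$. As observed in \cite{MT}, the unit disk is optimal, so $m_N=m_\infty=0$ for all $N$. The measure $\nu^*$ is the balayage of a measure on the unit circle. It has a positive density on the whole of $\Gamma$, where $y^*=3/4$. Hence $\mathcal C>0$, and condition (\ref{3.3}) cannot be removed from Theorem \ref{thm:3.1}(ii).

\medskip
\textbf{Example 3.}

Let $f=1$ and $y_d=y_D-w$, where $w\in C^3(\overline E)$ is small in $C^1(\overline E)$ and
\begin{equation}\label{6.1}
\int_Ew\,dx\le0,\qquad\max_\Gamma G(\mathbf 1_Ew)>0 .
\end{equation}
These conditions hold on a nonempty open subset of $C^3(\overline E)$. By symmetry and the maximum principle, they hold for $w=\varepsilon x_1$ with small $\varepsilon\neq0$. We show that (\ref{3.3}) holds and $\mathcal C>0$.

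Let $\nu$ minimize $\|G\nu-w\|_{L^2(E)}$ over all positive measures on $\Gamma$. Then $\nu(\Gamma)\le C\|w\|_\infty$, and $P=G(\mathbf 1_E(G\nu-w))$ is nonnegative on $\Gamma$ and null on $\supp\nu$. The second condition in (\ref{6.1}) gives $\nu\ne0$. If $P$ vanished on $\Gamma$, integration against the Green equilibrium measure of $\Gamma$ would give $\int_Ew=\int_EG\nu>0$. Hence $\supp\nu\ne\Gamma$.

On $\Gamma$, the map $\nu\mapsto U(\mathbf 1_{\mathbb D}U\nu)$ has the Fourier multiplier $1/(8l^2(|l|+1))$, $l\ne0$. The operator $U$ commutes with rotations and $H$ is smooth. Therefore, with derivatives taken in $\theta$,
$$
P''=-c\,k*\nu+P_1,\qquad k(\theta)=\sum_{l\ge1}\frac{\cos l\theta}{l+1},
$$
where $c>0$, $P_1\in C^2(\Gamma)$ and $\|P_1\|_\infty\le C\|w\|_{C^1}$. The kernel $k$ is smooth away from $0$. Near $0$, we have $k=-\log|\theta|+O(1)$ and $k''\sim\theta^{-2}$.

The function $k*\nu$ is lower semicontinuous, and $P$ cannot be strictly concave near a minimum point. So $c\,k*\nu\le\|P_1\|_\infty$ on $\supp\nu$. By the maximum principle for potentials, $G\nu\le C\|w\|_{C^1}$ everywhere. For small $w$, this gives $G\nu<y_D$ on $\Gamma$. Thus $\nu\in\mathcal M$, $\nu=\nu^*$ and $y^*>0$ on $\Gamma$.

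It remains to see that $\nu$ is not singular. At both ends of a component of $\Gamma\setminus\supp\nu$, we have $P=P'=0$. If $P''''<0$ on the whole component, then $P''$ would be strictly concave and orthogonal to the affine functions. It would be negative near the ends, and so would $P$. Hence each component contains a point $\theta$ with $P''''(\theta)\ge0$, and at this point
$$
\int|e^{i\theta}-\xi|^{-2}d\nu(\xi)\le C,
$$
with $C$ independent of the component. Suppose that $\supp\nu$ contains no arc. Since it has no isolated points, each of its points is a limit of such $\theta$ and satisfies the same bound, by Fatou's lemma. Then every arc of length $\ell$ has mass $O(\ell^2)$, which forces $\nu=0$.

So $\supp\nu$ contains an open arc. On it $P=0$, and $k*\nu=P_1/c$ is of class $C^2$. Up to a constant, $\pi\nu$ is obtained from $k*\nu$ by the pseudolocal multiplier $|l|+1$. Hence $\nu$ has a continuous density on this arc, not identically zero, and $\mathcal C>0$.

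For all these targets, no optimal domain exists, by Corollary \ref{cor:3.1}. By Theorem \ref{thm:3.1}, the least number of holes needed to come within $\delta$ of the infimum is asymptotic to $(\mathcal C/\delta)^{1/3}$ as $\delta\to0$.

\begin{thebibliography}{99}

\bibitem{BBV} D. Bucur, G. Buttazzo, A. de Villeroch\'e, Shape optimization with inradius constraint and emergence of honeycomb structures, arXiv:2610.08072 (2026).

\bibitem{BD} G. Buttazzo, G. Dal Maso, Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions, Appl. Math. Optim. 23 (1991), 17--49.

\bibitem{BSV} G. Buttazzo, F. Santambrogio, N. Varchon, Asymptotics of an optimal compliance-location problem, ESAIM Control Optim. Calc. Var. 12 (2006), 752--769.

\bibitem{CD} M. Chipot, G. Dal Maso, Relaxed shape optimization: the case of nonnegative data for the Dirichlet problem, Adv. Math. Sci. Appl. 1 (1992), 47--81.

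\bibitem{CM} D. Cioranescu, F. Murat, A strange term coming from nowhere, in: Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997, 45--93.

\bibitem{CK} H. Cohn, A. Kumar, Universally optimal distribution of points on spheres, J. Amer. Math. Soc. 20 (2007), 99--148.

\bibitem{DKM} P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, New results on the equilibrium measure for logarithmic potentials in the presence of an external field, J. Approx. Theory 95 (1998), 388--475.

\bibitem{Du} P. L. Duren, Theory of $H^p$ Spaces, Academic Press, 1970.

\bibitem{FM} I. Fonseca, S. M\"uller, Quasi-convex integrands and lower semicontinuity in $L^1$, SIAM J. Math. Anal. 23 (1992), 1081--1098.

\bibitem{Gl} I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, Proc. Amer. Math. Soc. 3 (1952), 170--174.

\bibitem{GL} S. Graf, H. Luschgy, Foundations of Quantization for Probability Distributions, Lecture Notes in Math. 1730, Springer, 2000.

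\bibitem{HP} A. Henrot, M. Pierre, Variation et optimisation de formes, Springer, 2005.

\bibitem{HH} D. P. Hewett, I. J. Hewitt, Homogenized boundary conditions and resonance effects in Faraday cages, arXiv:1601.06944 (2016).

\bibitem{KN} M. G. Krein, A. A. Nudelman, The Markov Moment Problem and Extremal Problems, Amer. Math. Soc., 1977.

\bibitem{La} N. S. Landkof, Foundations of Modern Potential Theory, Springer, 1972.

\bibitem{MR} A. Mart\'inez-Finkelshtein, E. A. Rakhmanov, Critical measures, quadratic differentials, and weak limits of zeros of Stieltjes polynomials, Comm. Math. Phys. 302 (2011), 53--111.

\bibitem{MT} C. M. Murea, D. Tiba, Topological optimization via cost penalization, arXiv:1811.11508 (2018).

\bibitem{Sv} V. \v{S}ver\'ak, On optimal shape design, J. Math. Pures Appl. 72 (1993), 537--551.

\bibitem{TZ} P. Tilli, D. Zucco, Where best to place a Dirichlet condition in an anisotropic membrane?, arXiv:1412.2942 (2014).

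\end{thebibliography}

\end{document}
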